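# On Learning Boolean Functions with One-Sided Error: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Table of Contents

1. Introduction
2. Preliminaries
3. Learning with One-Sided Error
4. Conclusion
5. References

## Abstract

Natarajan showed that a family of boolean functions can be learned with one-sided error from polynomially many positive examples exactly when it is well-ordered and of polynomial dimension. This paper gives a short, complete proof. Both necessary conditions come from running the learner on a uniform distribution: the first by a union bound, the second by counting the assignments that the learner accepts without having seen them. The argument needs no closure operator, shattered set or Vapnik-Chervonenkis theory. It applies to every learner, including randomized learners whose error is one-sided only with high probability.

## 1. Introduction

The study of distribution-free learning from positive examples, with no false positives allowed, begins with (Valiant, 1984). The main result of (Natarajan, 1986), Theorem 3 there, determines the families that can be learned in this way from examples alone. Later work characterized learning when the output may lie outside the family (Gereb-Graus, 1989; Shvaytser, 1990; Kivinen, 1995). Membership queries are treated in (Hanneke, Mehrotra, Velegkas and Zampetakis, 2026), and two-sided error in (Ben-David, Mansouri, Mehrotra and Zampetakis, 2026).

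The difficulty in Natarajan's theorem is the necessity of its conditions. The original proof, given as a sketch, introduces a closure operator and uses an identity for it to show that a smallest generating set is shattered. It then takes the learner to output the least function consistent with its examples. The definition of learnability does not force this, since it permits even a false positive with small probability.

The later literature offers a route that covers arbitrary learners. One bounds the Vapnik-Chervonenkis dimension of the intersections of the family, for instance by a reduction from learning with labelled examples, as in Theorem E.1 of (Lee, Mehrotra and Zampetakis, 2025). This invokes a lower bound for that second model. One then needs the shattering lemma to return to Natarajan's dimension (see also Helmbold, Sloan and Warmuth, 1990), and a separate argument for well-ordering.

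We dispense with the closure identity, the shattering lemma, the reduction and the imported lower bound. If a function has a smallest generating set of $s$ assignments, minimality immediately supplies $s$ rival functions, each omitting one of them. These suffice for the lower bound, so there is no need to construct the $2^s$ functions that shatter the set. Well-ordering is obtained independently, by finding one run of the learner that is correct for all consistent targets at once.

The ingredients have precedents. Hiding one assignment from the learner is the idea behind the lower bounds for one kind of example in (Kearns, Li, Pitt and Valiant, 1987) and (Gereb-Graus, 1989). The set with its rivals is a one-centered star in the terminology of (Hanneke, 2024). Averaging over unseen points is standard; see (Ehrenfeucht, Haussler, Kearns and Valiant, 1989). The sufficiency proof is Natarajan's own counting argument, also known as Occam's razor (Blumer, Ehrenfeucht, Haussler and Warmuth, 1987).

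Our contribution is the direct route from the definitions to the whole theorem. The closest earlier lower bounds are those of Gereb-Graus, Shvaytser and Kivinen. We have not compared their proofs with ours line by line, and we claim no priority for the probabilistic estimate in Claim 2 taken alone.

## 2. Preliminaries

An *assignment* is an element of $\{0,1\}^n$. We identify a boolean function with its set of satisfying assignments. A *family* is a union $F=\bigcup_{n\ge1}F_n$, where $F_n$ is a set of functions of $v_1,\dots,v_n$.

A learning algorithm is given $n$, the finite set $F_n$, and a positive integer $h$, the error parameter. Hidden from it are a *target* $f\in F_n$ and a distribution $P$ on the assignments with $P(f)>0$. Each call of the subroutine EXAMPLE returns an independent draw from $P$ conditioned on $f$. The algorithm may be randomized, and its running time is unrestricted.

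## 3. Learning with One-Sided Error

Call an output $g\in F_n$ *correct* for the target $f$ if

$$g\subseteq f\qquad\text{and}\qquad P(f-g)\le 1/h .$$

The family $F$ is *learnable with one-sided error* if there are an algorithm and a polynomial $m(n,h)$ such that, for every $n$, $h$, $f$ and $P$,

(a) the algorithm calls EXAMPLE at most $m(n,h)$ times;

(b) its output is correct with probability at least $1-1/h$.

We may take $m(n,h)$ to be a positive integer. We may also suppose that exactly $m(n,h)$ examples are drawn in advance and handed to the algorithm as it asks for them.

A function is *consistent* with a set $S$ of assignments if it contains $S$. We say that $S$ *generates* $f\in F_n$ if $f$ is the least function consistent with $S$. That is, $f$ contains $S$, and every member of $F_n$ that contains $S$ contains $f$. A set generates at most one function, and every $f\in F_n$ generates itself.

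The family is *well-ordered* if, for all $n$, every nonempty set contained in a member of $F_n$ generates a member of $F_n$.

The *dimension* $\dim(F_n)$ is the least $d$ such that every member of $F_n$ is generated by at most $d$ assignments. The family is *of polynomial dimension* if $\dim(F_n)$ is bounded by a polynomial in $n$.

**Theorem 1** (Natarajan, 1986): $F$ is learnable with one-sided error if and only if it is well-ordered and of polynomial dimension.

The original statement leaves well-ordering implicit, although its proof derives the condition and its application checks it. Example 1 below shows that the condition is needed, in the form given here.

**Proof:** (only if) Let $A$ learn $F$ from $m(n,h)$ examples, and fix $n$.

**Claim 1:** Every nonempty set $S$ contained in a member of $F_n$ generates a member of $F_n$.

**Proof:** Run $A$ with $P$ uniform on $S$ and $h>\max(|S|,|F_n|)$. All targets containing $S$ give the same distribution of examples, and hence of outputs. There are fewer than $h$ such targets, and for each the output is incorrect with probability at most $1/h$. So some output $g\in F_n$ is correct for all of them.

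This $g$ lies inside every member of $F_n$ that contains $S$. It also contains $S$, since omitting one element would cause an error of $1/|S|>1/h$. Thus $S$ generates $g$. □

**Claim 2:** $\dim(F_n)\le 6m$, where $m=m(n,3)$.

**Proof:** Let $S$ be a smallest set generating a given $f\in F_n$, and let $s=|S|$. We may assume $s\ge2$. For each $a\in S$, the set $S-\{a\}$ does not generate $f$, so some $f_a\in F_n$ contains $S-\{a\}$ but does not contain $f$. Since $S$ does generate $f$, we have $a\notin f_a$.

Run $A$ with target $f$, with $P$ uniform on $S$, and with $h=3$. Say that $a\in S$ is *guessed* if it belongs to the output but is not among the $m$ examples. Let $G$ be the number of guessed assignments.

*The learner must guess.* With probability at least $2/3$, the output contains at least $2s/3$ elements of $S$, of which at most $m$ are examples. Since $G\ge 0$ always, $E[G]\ge\frac23\left(\frac{2s}{3}-m\right)$.

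*Each guess is unlikely.* Condition on $a$ not being among the examples. They are then independent and uniform on $S-\{a\}$, exactly as they would be for the target $f_a$ and the same $P$. For that target, any output containing $a$ is incorrect. Hence $a$ is guessed with probability at most $1/3$, and $E[G]\le s/3$.

Together these give

$$\frac23\left(\frac{2s}{3}-m\right)\le\frac s3 ,$$

which is $s\le 6m$. □

By the two claims, $F$ is well-ordered and of polynomial dimension.

(if) Let $d=d(n)$ be an integer-valued polynomial bound on $\dim(F_n)$. Each member of $F_n$ is determined by a set of at most $d$ assignments, so

$$|F_n|\le(2^n+1)^d\le 2^{b},\qquad\text{where } b=(n+1)d. \tag{1}$$

Draw $m=h(b+h)$ examples and output the function they generate. It exists because $F$ is well-ordered, and it lies inside the target $f$ because $f$ contains the examples.

The output can therefore be incorrect only if some $g\in F_n$ with $P(f-g)>1/h$ contains all the examples. For any one such $g$, each example falls outside $g$ with probability $P(f-g)/P(f)>1/h$. Since $(1-1/h)^h\le 1/2$, the output is incorrect with probability at most

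$$2^b(1-1/h)^{h(b+h)}\le 2^{-h}\le 1/h .$$

As $m$ is polynomial in $n$ and $h$, the theorem follows. □

The learner just constructed is deterministic and never produces a false positive, while the two claims assume neither property. The theorem therefore also holds if either property is added to the definition of learnability.

We also recover Natarajan's counting criterion.

**Corollary:** A well-ordered family $F$ is learnable with one-sided error if and only if $|F_n|\le 2^{b(n)}$ for some polynomial $b$ and all $n$.

**Proof:** Necessity follows from Claim 2 and (1). For sufficiency, the learner above uses the dimension only through the bound $|F_n|\le 2^b$. □

The first of our two examples justifies the form in which the theorem is stated.

**Example 1:** For $n\ge2$, let $F_n=\{v_1,v_2\}$. Each of these functions is generated by one assignment that falsifies the other, so the dimension is 1. But the all-ones assignment generates nothing, so the family is not learnable, by Claim 1. Well-ordering thus cannot be omitted.

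Next let $F_n=\{v_1,\neg v_1\}$. One example identifies the target, although the empty set generates nothing. Well-ordering can thus be demanded only of nonempty sets, in agreement with Proposition 1 of (Natarajan, 1986). □

The proof of Claim 2 uses neither well-ordering nor the requirement that the output belong to $F_n$. It therefore gives the following known consequence with no further work.

**Example 2:** Fix $k\ge1$ and let $F_n$ consist of the $k$-DNF functions. These include the constant function 1 and, for each assignment $a$, the disjunction of $n$ literals that is false only at $a$. So no proper subset of $\{0,1\}^n$ generates the constant 1, and $\dim(F_n)=2^n$. Learning $k$-DNF with one-sided error at $h=3$ therefore takes at least $2^n/6$ positive examples, even if the output may be an arbitrary boolean function. □

## 4. Conclusion

Natarajan's characterization follows from the definitions by two union bounds and one expectation. At a large error parameter, some run of the learner exhibits the least consistent function. At error parameter 3, the learner cannot guess enough unseen assignments to cover a large irredundant generating set, which bounds the dimension by six times the number of examples. Neither step assumes anything about how the learner chooses its output.
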